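\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\begin{document}
\title{Group Testing with Runlength Constraints:\\
The Adaptive Capacity, and a Hierarchy\\ of Stages for Long Runs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic zero-error Group Testing of $n$ items with at most $k$ positives, when two tests that contain the same item must be separated by at least $d$ other tests. Della Fiore, Dalai and Vaccaro showed that two stages and $2d\ln(n/k)+O(k\ln(n/k))$ tests suffice. Let $\lambda=(d+1)/k$. We prove that, for every fixed $r\geq 2$, the optimal number of tests with $r$ stages is
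$$
\frac{(d+1)\ln(n/k)}{\ln\lambda-\ln\ln\lambda+\ln(r-1)+o(1)}
$$
when $k$, $\lambda$ and $\ln(n/k)/\ln^2\lambda$ tend to infinity. In this regime each additional stage strictly increases the rate, and the runlength constraint costs strictly more than the weight constraint that it implies. The lower bound holds for arbitrary $r$-stage algorithms and rests on a new covering inequality for $q$-ary codes. We also determine the exact capacity of fully adaptive testing, for all fixed $k$ and $d$, in terms of the Shannon capacity of a sliding-window constraint.
\end{abstract}

\section{Introduction}
In Group Testing, a population of $n$ items contains an unknown set of at most $k$ \emph{positives}. A test is applied to a pool of items and reveals whether the pool contains a positive. The aim is to identify all positives with few tests. The subject goes back to Dorfman \cite{Dorf} and is surveyed in \cite{DuHwang,AJS}. This paper deals with deterministic algorithms that never err, and with their worst-case cost.

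An algorithm with $r$ \emph{stages} performs its tests in $r$ batches, each chosen after the outcomes of the earlier batches are known. One-stage algorithms essentially correspond to superimposed codes \cite{KS,EFF}. Two stages already achieve the order $k\log(n/k)$ of the counting bound \cite{DGV}. For large fixed $k$, random coding gives two-stage algorithms with about $ek\ln n$ tests \cite{DVPS}. The counting bound itself is attained asymptotically with two stages for two positives, and with a bounded number of stages for three positives \cite{Vor2,Vor3}. A sharp two-stage constant is known for randomly chosen positives \cite{MezTon}.

Agarwal {\em et al.} \cite{AMPR} introduced a version of the problem that arises in topological DNA storage. In the binary matrix whose rows are the tests and whose columns are the items, consecutive 1's of a column must have at least $d$ 0's between them. With $t$ tests, a column then has weight at most $\lceil t/(d+1)\rceil$. The lower bounds of \cite{AMPR} use only this weight restriction. They include a counting bound of order $d\log(n/k)/\log(d/k)$ for $d\geq 2k$, and they match the non-adaptive constructions of that paper up to logarithmic factors.

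Della Fiore, Dalai and Vaccaro \cite{DDV} improved those constructions, and an efficient construction was given later in \cite{DDRV}. By means of selectors, the paper \cite{DDV} also obtains a two-stage procedure with
\begin{equation}\label{eq:old}
2d\ln(n/k)+O(k\ln(n/k))
\end{equation}
tests. This has the optimal order when $d=O(k)$. It leaves open what the optimum is for longer runs, whether further stages are of any use, and whether the spacing of the 1's matters beyond their number.

{\bf Our results.} Let $\lambda=(d+1)/k$, and let $T_r$ be the least number of tests of an $r$-stage algorithm. Our main result, Theorem \ref{th:main}, shows that for every fixed $r\geq2$
\begin{equation}\label{eq:intro}
T_r=\frac{(d+1)\ln(n/k)}{\ln\bigl((r-1)\lambda/\ln\lambda\bigr)+o(1)}
\end{equation}
as $k$, $\lambda$ and $\ln(n/k)/\ln^2\lambda$ tend to infinity. No other relation among the parameters is needed. Thus (\ref{eq:intro}) applies to the rates for large fixed $k$ and $d/k$, and also to $k=n^\theta$ with $0<\theta<1$.

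For $r=2$, formula (\ref{eq:intro}) improves (\ref{eq:old}) by a factor asymptotic to $2\ln\lambda$. Its leading term is the same for all $r$. The stages affect the factor by which the population can grow for every $d+1$ tests, which is $(1+o(1))(r-1)\lambda/\ln\lambda$. This has three consequences.
\begin{itemize}
\item For every $r\geq 2$, the rate with $r+1$ stages is strictly larger than the rate with $r$ stages, once $k$ and $d/k$ are large enough (Corollary \ref{cor:strict}).
\item Full adaptivity gives a growth factor $\Theta(\lambda)$, and $\Theta(\ln\lambda)$ stages are necessary and sufficient to reach this order. Here we assume that $\lambda$, $k/\ln\lambda$ and $\ln(n/k)/\ln^3\lambda$ tend to infinity (Corollary \ref{cor:stages}).
\item In the regime of (\ref{eq:intro}), two stages give a growth factor $(1-o(1))\lambda$ if only the weight restriction is imposed (Proposition \ref{prop:weight}). So the loss of $\ln\lambda$ is caused by the spacing itself.
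\end{itemize}
The key to the lower bound is Lemma \ref{lem:cover}. It states that every $q$-ary code of length $w$ has $a$ codewords that cover a fraction at least $(1+\sqrt{q/a})^{-2w}$ of the code.

In the last section we solve the fully adaptive problem for \emph{all} fixed $k\geq1$ and $d\geq0$. As $n\to\infty$, the optimal number of tests is $(1+o(1))k\ln n/C(k,d)$, where $C(k,d)$ is the capacity of the binary sequences with at most $k$ 1's in any $d+1$ consecutive positions (Theorem \ref{th:adaptive}). We do not determine the $r$-stage rates when $d/k$ is bounded, a range that includes the unconstrained problem.

\section{New Lower Bounds}\label{sec:lower}

We write $\log$ and $\ln$ for the binary and natural logarithms, and $[a,b]$ for the integers from $a$ to $b$. Entropies, including the binary entropy function $h$, are in nats. We use the abbreviations
$$
D=d+1,\quad \lambda=D/k,\quad L=\ln\lambda,\quad \ell=\ln(n/k).
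$$
A binary vector \emph{covers} another if it has a 1 wherever the other does. A set of columns covers a column if their bitwise OR does. A binary matrix is \emph{$d$-constrained} if the row indices of any two 1's in the same column differ by at least $D$.

\begin{defn}
A $(k,n,d)$-\emph{algorithm} is a deterministic procedure that identifies every set of at most $k$ positives among $n$ items, and whose tests form a $d$-constrained matrix in every run. As in \cite{AMPR}, empty tests are allowed and are counted. The algorithm has $r$ \emph{stages} if its tests are divided into at most $r$ consecutive batches, and the size and pools of each batch depend only on the outcomes of earlier batches. Its \emph{length} is the largest number of tests in a run.
\end{defn}

Let $T_r$ be the minimum length with $r$ stages, and $T_\infty$ the minimum length with any number of stages. We measure efficiency by the normalized rate
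$$
\rho_r=D\ell/T_r .
$$
Equivalently, $n=k\,(e^{\rho_r})^{T_r/D}$, so $e^{\rho_r}$ is the growth factor mentioned above.

We begin with the counting bound. Let $\mathcal Y_t$ be the set of binary words of length $t$ in which every interval of at most $D$ positions contains at most $k$ 1's, and let $N_t=|\mathcal Y_t|$.

\begin{lem}\label{lem:count}
A $(k,n,d)$-algorithm of length $t$ satisfies $\binom nk\leq N_t$. In particular, $\ell\leq\lceil t/D\rceil(L+1)$ if $\lambda\geq1$.
\end{lem}
\begin{proof}
The sequence of outcomes, padded with 0's, is the OR of at most $k$ constrained columns, so it lies in $\mathcal Y_t$. Distinct sets of positives give distinct sequences. For the second claim, use $\binom nk\geq(n/k)^k$, $N_t\leq N_D^{\lceil t/D\rceil}$ and $N_D\leq(e\lambda)^k$.
\end{proof}

To go beyond counting, we need a few positives that hide many other items. The next lemma provides them in any code. Its proof resamples a codeword given partial information about it. This device is familiar from entropy proofs of Sidorenko-type inequalities \cite{Szegedy} and from the proof of the spread lemma in \cite{MNSZ}.

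\begin{lem}\label{lem:cover}
Let $X$ be a random word in $[1,q]^w$ with an arbitrary distribution, and let $a\geq1$ be an integer. There are words $y_1,\ldots,y_a$ in the support of $X$, not necessarily distinct, such that
$$
\Pr\bigl(X_i\in\{y_{1,i},\ldots,y_{a,i}\}\ \text{for all } i\bigr)\geq\bigl(1+\sqrt{q/a}\bigr)^{-2w}.
$$
\end{lem}
\begin{proof}
Let $J$ be uniform on $[1,a]^w$ and independent of $X$, and put $B_j=\{i:J_i=j\}$. We construct random words $Y_1,\ldots,Y_a$ in this order. At step $j$, let
\begin{align*}
S_j&=\{i\in B_j: Y_{j',i}\neq X_i \text{ for all } j'<j\},\\
V_j&=(B_j,S_j,X_{S_j}),
\end{align*}
and draw $Y_j$, with fresh randomness, from the conditional distribution of $X$ given $V_j$. Then $(V_j,Y_j)$ has the same distribution as $(V_j,X)$. In particular, $Y_j$ lies in the support of $X$ and agrees with $X$ on $S_j$. Every coordinate of $B_j\setminus S_j$ was matched at an earlier step. Hence $X$ always belongs to the box
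$$
\mathrm{Box}(Y)=\prod_{i=1}^w\{Y_{1,i},\ldots,Y_{a,i}\},\qquad Y=(Y_1,\ldots,Y_a).
$$

We now bound $I(X;Y)$. Let $R=[1,w]\setminus\bigcup_jS_j$ and write $\mathbb E|R|=\sigma w$. The variable $V_j$ is a function of $(X,J,Y_{<j})$, and $Y_j$ depends on this triple only through $V_j$. By the chain rule,
\begin{align*}
I(X,J;Y)&\leq\sum_j I(X,J,Y_{<j};Y_j)\\
&=\sum_jI(V_j;Y_j)=\sum_jI(V_j;X).
\end{align*}
Since $B_j$ is independent of $X$,
$$
I(V_j;X)\leq H(S_j\mid B_j)+\mathbb E|S_j|\ln q .
$$
A coordinate $i$ belongs to $S_j$ exactly when $J_i=j$ and $i\notin R$. Therefore
$$
H(S_j\mid B_j)\leq\sum_{i=1}^w\frac1a\,h\bigl(\Pr(i\in R\mid J_i=j)\bigr).
$$
Summing over $j$ and using the concavity of $h$, we get
\begin{equation}\label{eq:info1}
I(X,J;Y)\leq w\,h(\sigma)+(1-\sigma)w\ln q .
\end{equation}

For $i\notin R$, the value $J_i$ is the least $j$ with $Y_{j,i}=X_i$. So $X$, $Y$ and $R$ determine $J$ outside $R$. Since $H(R)\leq w\,h(\sigma)$, this gives $H(J\mid X,Y)\leq w\,h(\sigma)+\sigma w\ln a$, that is,
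\begin{equation}\label{eq:info2}
I(J;Y\mid X)\geq(1-\sigma)w\ln a-w\,h(\sigma).
\end{equation}
Subtract (\ref{eq:info2}) from (\ref{eq:info1}). Using $h(\sigma)+(1-\sigma)\ln z\leq\ln(1+z)$ with $z=\sqrt{q/a}$, we obtain
$$
I(X;Y)\leq 2w\ln\bigl(1+\sqrt{q/a}\bigr).
$$

Finally, the distribution of $X$ given $Y=y$ is supported on $\mathrm{Box}(y)$. Its divergence from the distribution of $X$ is thus at least $-\ln\Pr(X\in\mathrm{Box}(y))$. The average of these divergences is $I(X;Y)$, so some value $y$ of $Y$ has the required property.
\end{proof}

\begin{rem}
For uniform $X$ the probability is at most $(a/q)^w$. The base in Lemma \ref{lem:cover} is therefore asymptotically optimal as $q/a\to\infty$, uniformly in $a$ and $w$. The lemma bounds the size of list-decoding codes for the multiple-access A-channel, which are studied in \cite{DPSV} for fixed list size and large $q$. Counting the outputs of that channel leads to the base $eq/a$, when $a$ and $q/a$ are large. Removing this factor $e$ is what allows us to find the constant term in (\ref{eq:intro}).
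\end{rem}

Next we bring in the spacing of the 1's. A constrained column of nearly maximum weight is nearly periodic, so there are few possibilities for the approximate positions of its 1's. Put
$$
\omega=\ln\frac{\lambda}{L}+\frac{2\ln L}{L}\,.
$$

\begin{lem}\label{lem:rll}
There is an absolute constant $\lambda_0$ with the following property. If $\lambda\geq\lambda_0$ and $a\in[1,k]$, then every $d$-constrained matrix with $t$ rows and $n'$ columns has a set of at most $a$ columns that covers at least
$$
n'\,\bigl(e^{\omega}k/a\bigr)^{-(t/D+2)}
$$
columns, its own members included.
\end{lem}
\begin{proof}
Let $q=\lceil k\sqrt\lambda\rceil$, so that $q/D\leq2\lambda^{-1/2}\leq1$. Cut the rows into $\lceil t/q\rceil$ consecutive blocks of $q$ rows, the last one possibly shorter. A column has at most one 1 in each block. Its \emph{pattern} $\pi$ is the set of indices of the blocks where it has a 1. We have $|\pi|\leq\lceil t/D\rceil$, and distinct elements of $\pi$ differ by at least $g=\lfloor D/q\rfloor$.

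Let $F$ be the largest number of columns covered by at most $a$ columns, and let $\beta=(1+\sqrt{q/k})^2$. The $n_\pi$ columns with pattern $\pi$ can be read as words in $[1,q]^{|\pi|}$. Lemma \ref{lem:cover}, applied to a uniformly chosen one, gives
$$
n_\pi\leq F\bigl(1+\sqrt{q/a}\bigr)^{2|\pi|}\leq F\,(\beta k/a)^{|\pi|}.
$$
This also holds for the empty pattern. Summing over $\pi$,
\begin{equation}\label{eq:patterns}
n'\leq F\,(k/a)^{t/D+2}\,Z_{\lceil t/q\rceil},
\end{equation}
where $Z_s$ is the sum of $\beta^{|\pi|}$ over all $\pi\subseteq[1,s]$ with gaps at least $g$. Here $Z_s=1$ for $s\leq0$, and $Z_s=Z_{s-1}+\beta Z_{s-g}$ for $s\geq1$.

Let $x=e^{\omega q/D}$. For large $\lambda$ we have $L-\ln L\leq\omega\leq L$. Since $(g-1)q\geq D-2q$,
\begin{align*}
x^{g-1}(x-1)&\geq\frac{\omega q}{D}\,e^{\omega(1-2q/D)}\\
&\geq\frac qk\Bigl(1-\frac{\ln L}{L}\Bigr)\exp\Bigl(\frac{2\ln L}{L}-\frac{4L}{\sqrt\lambda}\Bigr).
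\end{align*}
The factor multiplying $q/k$ is $1+(1+o(1))\ln L/L$, whereas $\beta\leq(q/k)(1+\lambda^{-1/4})^2$. Hence $x^g\geq x^{g-1}+\beta$ for $\lambda\geq\lambda_0$. Induction now gives $Z_s\leq x^{s+g}$ for all $s\geq1-g$. Thus $Z_{\lceil t/q\rceil}\leq e^{\omega(t/D+2)}$, and the claim follows from (\ref{eq:patterns}).
\end{proof}

We can now prove the lower bound. In each stage but the last, an adversary commits a number of positives roughly proportional to the length of the stage. They hide the positives that are still uncommitted.

\begin{thm}\label{th:converse}
There are absolute constants $k_0$ and $\lambda_1$ such that, if $k\geq k_0$, $\lambda\geq\lambda_1$ and $2\leq r\leq k/2$, then every $r$-stage $(k,n,d)$-algorithm of length $t$ satisfies
$$
\ln\frac{n}{k+et}\leq\Bigl(\frac tD+2r\Bigr)\Bigl(\omega+\ln\frac{(r-1)k}{k-\lceil\sqrt k\rceil-r}\Bigr).
$$
\end{thm}
\begin{proof}
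Put $f=\lceil\sqrt k\rceil$, $k'=k-f-r$ and $U=t/D+2r$. We construct a run of the algorithm, allowing stages with no tests. Let $t_j$ be the length of its $j$-th stage, and let $u_j=t_j/D+2$.

Start with $\mathcal C_0=[1,n]$. In stage $j\leq r-1$, apply Lemma \ref{lem:rll} with $a_j=\lceil k'u_j/U\rceil$ to the columns of $\mathcal C_{j-1}$ in the matrix of that stage. We obtain a set $A_j\subseteq\mathcal C_{j-1}$ of at most $a_j$ items which, in that stage, covers a set $\mathcal C_j\subseteq\mathcal C_{j-1}$ with
\begin{equation}\label{eq:step}
\ln|\mathcal C_{j-1}|\leq\ln|\mathcal C_j|+u_j\bigl(\omega+\ln(k/a_j)\bigr).
\end{equation}
Answer the tests of stage $j$ as if the positives were $A_1\cup\cdots\cup A_j$.

This is a legitimate run. Indeed, suppose that the first $j-1$ stages agree with the set of positives $A_1\cup\cdots\cup A_{j-1}$, of size at most $k$. Then $t_1+\cdots+t_j\leq t$, and so $u_1+\cdots+u_j\leq U$. For $j\leq r-1$ it follows that
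$$
a_1+\cdots+a_j\leq k'+r-1=k-f-1 .
$$
Moreover, adding $A_j$ changes no earlier answer, because $A_j\subseteq\mathcal C_{j-1}$.

Let $A=A_1\cup\cdots\cup A_{r-1}$ and $\mathcal F=\mathcal C_{r-1}\setminus A$. Adding up to $f+1$ items of $\mathcal F$ to $A$ gives an admissible set of positives, with the same outcomes in the first $r-1$ stages. The last stage must distinguish all these sets. So, in that stage, no column of $\mathcal F$ is covered by $f$ or fewer other columns of $\mathcal F$.

We bound $|\mathcal F|$ by the private-subset argument of \cite{EFF,AMPR}. If $t_r=0$ then $\mathcal F$ is empty. Otherwise let $w=\lceil t_r/D\rceil$ and $s=\lceil w/f\rceil$. Split the support of a column of $\mathcal F$ into at most $f$ nonempty parts of size at most $s$. One of the parts is contained in no other column of $\mathcal F$. Hence $|\mathcal F|\leq(et_r/s)^s$. Since $s\leq1+w/f$ and $t_r/s\leq\min\{t,fD\}$,
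$$
s\ln\frac{et_r}{s}\leq\ln(et)+\frac wf\ln(efD).
$$
If $k_0$ and $\lambda_1$ are large enough, then
$$
\frac{\ln(efD)}{f}\leq\frac{L+1+2\ln k}{\sqrt k}\leq\omega-1 .
$$
In both cases, therefore,
\begin{equation}\label{eq:last}
\ln|\mathcal C_{r-1}|\leq\ln(k+et)+u_r(\omega-1).
\end{equation}

Let $\tau_j=u_j/U$ and $\tau=\tau_1+\cdots+\tau_{r-1}$. We have $u_r\leq(1-\tau)U$ and $a_j\geq k'\tau_j$. By concavity,
$$
\sum_{j<r}\tau_j\ln\frac1{\tau_j}\leq\tau\ln\frac{r-1}{\tau}\leq\ln(r-1)+1-\tau .
$$
Adding (\ref{eq:last}) and the inequalities (\ref{eq:step}), we find
\begin{multline*}
\frac1U\ln\frac{n}{k+et}\leq\tau\omega+\ln\frac{k}{k'}+\ln(r-1)\\
+(1-\tau)+(1-\tau)(\omega-1).
\end{multline*}
The right-hand side equals $\omega+\ln((r-1)k/k')$.
\end{proof}

\section{Multistage Algorithms}\label{sec:multi}

We now show that the adversary of Theorem \ref{th:converse} is asymptotically optimal. A stage makes slow progress only if many positives behave differently in it. When that happens, the outcomes separate these positives, and later stages can spread them over disjoint sets of tests.

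We call these sets of tests \emph{corridors}. They must be narrow, so that there is room for many of them. At the same time, confining a column to a corridor must cost little in rate. The next lemma builds on the enumeration of constrained vectors in \cite[Sec.~II]{DDV}.

\begin{lem}\label{lem:corridor}
Let $b,q,m$ be positive integers with $2bqm\leq P$, where $P=D+q$. Let $w$ be a multiple of $b$, and put $\gamma=e\,(eb)^{-1/b}$. There are pairwise disjoint \emph{windows} $W_{c,i}\subseteq[1,wP]$, for $0\leq c<m$ and $0\leq i<w$, with the following property. For each $c$ there are at least $(\gamma q)^w$ $d$-constrained columns of length $wP$ that have one 1 in each of $W_{c,0},\ldots,W_{c,w-1}$ and no other 1's.
\end{lem}
\begin{proof}
Let $W_{c,i}=iP+2cbq+[1,2bq-1]$. Write $i=sb+j$ with $0\leq j<b$. For each $s$, choose integers
$$
0\leq z_{s,0}\leq\cdots\leq z_{s,b-1}\leq bq-1,
$$
and place the $i$-th 1 in row
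$$
sbP+jD+z_{s,j}+(2c+1)bq .
$$
This row equals $iP+2cbq+(b-j)q+z_{s,j}$, which lies in $W_{c,i}$. Consecutive 1's with the same $s$ are at distance at least $D$. When $s$ increases, the distance is at least $bP-(b-1)D-(bq-1)>D$. For each $s$ the number of choices is
$$
\binom{bq+b-1}{b}\geq\frac{(bq)^b}{b!}\geq(\gamma q)^b,
$$
because $b!\leq eb\,(b/e)^b$.
\end{proof}

The windows with first index $c$ form corridor $c$. Columns will be assigned to items by a standard random choice.

\begin{lem}\label{lem:random}
Let $K\geq2$. Take $n'$ independent random columns of length $t$, and suppose that each $y\in\{0,1\}^t$ covers any given one with probability at most $p(y)$. Then there is a realization in which every $y$ covers at most
$$
eKn'p(y)+(t+1)/\log K
$$
of the columns.
\end{lem}
\begin{proof}
Call this quantity $x$. By the Chernoff bound, $y$ covers more than $x$ columns with probability at most $(en'p(y)/x)^x\leq K^{-x}\leq2^{-t-1}$. There are $2^t$ vectors $y$.
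\end{proof}

\begin{thm}\label{th:direct}
Let $k\geq1$, $2\leq r\leq L$ and $1\leq b\leq L/2$ be integers, and suppose that $\lambda\to\infty$ and $\ell/(brL^2)\to\infty$. Put
$$
m=\Bigl\lfloor\frac{L}{2b}\Bigr\rfloor,\qquad
\bar a=\min\Bigl\{k,\ \frac{k}{r-1}+\Bigl\lceil\frac km\Bigr\rceil\Bigr\}.
$$
There is an $r$-stage $(k,n,d)$-algorithm whose length $t$ satisfies
$$
\frac{D\ell}{t}\geq\ln\frac{D}{\bar aL}-\frac{\ln(eb)}{b}-o(1).
$$
Its last stage tests individually all items that have not appeared in a negative test.
\end{thm}
\begin{proof}
\emph{Parameters.} Let $q=\lceil D/L\rceil$ and $P=D+q$. For large $\lambda$ we have $D\geq L^2$, which gives $P/q\geq L$. So Lemma \ref{lem:corridor} applies. Put
$$
\Lambda=\ln(\gamma q/\bar a),\qquad \ln K=\sqrt{\ell/r}\,.
$$
Since $1\leq\gamma\leq e$ and $k/L\leq\bar a\leq k$, both $\Lambda$ and $\ln(\gamma q/k)$ are $(1+o(1))L$. Let $w$ be the least multiple of $b$ such that
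\begin{equation}\label{eq:w}
w\Lambda\geq\frac{\ell}{r-1}+\ln(eK).
\end{equation}

\emph{The algorithm.} If there are no positives, the first stage described below excludes every item. So assume that there is at least one. After stage $j$ we keep a set $\mathcal C_j$ of candidates that contains all positives. We also keep a partition of $\mathcal C_j$ into $g_j$ classes, \emph{each of which contains a positive}. In particular $g_j\leq k$. Initially $\mathcal C_0=[1,n]$ is a single class.

In stage $j\leq r-1$, distribute the classes among the $m$ corridors, so that corridor $c$ receives $g_{j-1,c}\leq\lceil k/m\rceil$ of them. Give each candidate a column of its corridor. Use the realization provided by Lemma \ref{lem:random} for uniformly chosen columns. Perform the resulting $wP$ tests and then $D$ empty tests, so that the constraint also holds between stages. Let $\mathcal C_j$ consist of the candidates whose tests were all positive.

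Let $a_{j,c}$ be the largest number of positive tests in a window of corridor $c$. If $a_{j,c}\leq g_{j-1,c}$, keep the classes of this corridor, restricted to $\mathcal C_j$. Otherwise take a window attaining $a_{j,c}$, and regroup the remaining candidates of the corridor according to the position of their 1 in it. Only items of corridor $c$ use this window. So we get exactly $a_{j,c}$ classes, each containing a positive.

In stage $r$, test each item of $\mathcal C_{r-1}$ individually.

\emph{The number of candidates.} By construction,
$$
g_j=\sum_c\max\{a_{j,c},\,g_{j-1,c}\}.
$$
Hence $a_j=\max_ca_{j,c}$ satisfies $a_j\leq g_j-g_{j-1}+\lceil k/m\rceil$. Also $a_j\leq k$. Summing over $j$, we get
\begin{equation}\label{eq:budget}
a_1+\cdots+a_{r-1}\leq(r-1)\bar a .
\end{equation}
The outcome vector of stage $j$ covers at most $a_j^w$ columns of any one corridor. By Lemma \ref{lem:random}, $|\mathcal C_j|\leq\theta_j|\mathcal C_{j-1}|+E$, where
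$$
\theta_j=eK\Bigl(\frac{a_j}{\gamma q}\Bigr)^w,\qquad E=\frac{wP+1}{\log K}\,.
$$
By (\ref{eq:w}) we have $w\ln(\gamma q/k)\geq(1-o(1))\ell/r$, which eventually exceeds $\ln(2eK)$. So $\theta_j\leq1/2$ for all $j$. The AM--GM inequality, together with (\ref{eq:budget}) and (\ref{eq:w}), gives
$$
\prod_{j<r}\theta_j\leq\bigl(eKe^{-w\Lambda}\bigr)^{r-1}\leq e^{-\ell}=k/n .
$$
Therefore $|\mathcal C_{r-1}|\leq k+2E$.

\emph{The length.} We have shown that
$$
t\leq(r-1)(wP+D)+k+2E .
$$
The assumption $brL^2=o(\ell)$ implies $L=o(\ln K)$, $r\ln(eK)=o(\ell/L)$ and $rb=o(\ell/L^2)$. It follows that $(r-1)w=(1+o(1/L))\,\ell/\Lambda$, and that $rD+k+2E=o(D\ell/L^2)$. Since $P=D(1+1/L+o(1/L))$, we conclude that
$$
\frac{D\ell}{t}\geq\Lambda\Bigl(1-\frac{1+o(1)}{L}\Bigr)=\Lambda-1-o(1).
$$
Finally, $\Lambda-1\geq\ln(D/(\bar aL))-\ln(eb)/b$.
\end{proof}

The algorithm is deterministic, but its pools come from an existence argument, and we make no claim about the time needed to find them. Combining the two bounds gives our main result.

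\begin{thm}\label{th:main}
Let $2\leq r\leq L$, and suppose that $\lambda$, $k/r$ and $\ell/(rL^2)$ tend to infinity. Then
$$
\rho_r=\ln\frac{(r-1)\lambda}{\ln\lambda}+O(1).
$$
If in addition $r=o(L)$, and in particular if $r$ is fixed, then
$$
\rho_r=\ln\frac{(r-1)\lambda}{\ln\lambda}+o(1).
$$
\end{thm}
\begin{proof}
Theorem \ref{th:direct} with $b=1$ has $\bar a=O(k/r)$, which gives the first lower bound on $\rho_r$. If $r=o(L)$, let $b\to\infty$ so slowly that $br=o(L)$ and $brL^2=o(\ell)$. Then $m/r\to\infty$ and $\bar a\leq(1+o(1))k/(r-1)$, which gives the second lower bound.

In particular $T_r\leq D\ell$ eventually, so that $\ln(k+eT_r)\leq\ln k+O(L+\ln\ell)$. The last factor in Theorem \ref{th:converse} is
$$
\rho'=\ln\frac{(r-1)\lambda}{L}+o(1)=O(L).
$$
That theorem yields
$$
\rho'\,T_r/D\geq\ell-O(rL+\ln\ell)=\ell\,(1-o(1/L)).
$$
Hence $\rho_r\leq\rho'+o(1)$.
\end{proof}

\begin{cor}\label{cor:strict}
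For every $r\geq2$ there is a constant $c_r$ such that, for all fixed $k\geq c_r$ and $d\geq c_rk$,
$$
\limsup_{n\to\infty}\,T_{r+1}/T_r<1 .
$$
\end{cor}
\begin{proof}
Theorem \ref{th:main} holds along every sequence of parameters in its range. So, once $k$, $\lambda$ and $\ell/L^2$ exceed a constant depending on $r$, we have $\rho_{r+1}-\rho_r\geq\frac12\ln\frac r{r-1}$ and $\rho_{r+1}\leq L$. Now use $T_{r+1}/T_r=\rho_r/\rho_{r+1}$.
\end{proof}

\begin{cor}\label{cor:stages}
Suppose that $\lambda$, $k/L$ and $\ell/L^3$ tend to infinity. Then $\rho_\infty=L+O(1)$. Moreover, $\rho_\infty-\rho_r=O(1)$ for $r=\lfloor L\rfloor$, while $\rho_\infty-\rho_r\to\infty$ for $2\leq r=o(L)$.
\end{cor}
\begin{proof}
Lemma \ref{lem:count} gives $\rho_\infty\leq L+1+o(1)$. By Theorem \ref{th:main}, $\rho_\infty\geq\rho_{\lfloor L\rfloor}\geq L-O(1)$, and $L-\rho_r\to\infty$ when $r=o(L)$.
\end{proof}

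Restrictions on the column weight alone have been studied extensively; see \cite{GHP} and its references. The next statement shows that Theorem \ref{th:main} cannot be derived from such a restriction. Without the spacing, two stages do better than any fixed number of stages can do with it.

\begin{prop}\label{prop:weight}
Suppose that $\lambda$ and $\ell/L^2$ tend to infinity. There is a two-stage algorithm, not required to be $d$-constrained, of length $t\leq D\ell/(L-o(1))$ in which every item takes part in at most $t/D$ tests.
\end{prop}
\begin{proof}
Let $\ln K=\sqrt\ell$ and $w=\lceil(\ell+\ln(eK))/L\rceil$. Take $w$ blocks of $D$ tests, and put each item in one uniformly chosen test of each block. A possible outcome vector has at most $k$ 1's per block, so it covers a random column with probability at most $\lambda^{-w}$. By Lemma \ref{lem:random}, we can ensure that at most $k+(wD+1)/\log K$ candidates remain. Test them individually and append $D$ empty tests. The length is at least $(w+1)D$ and at most $(1+o(1/L))D\ell/L$. Each item is in at most $w+1$ tests.
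\end{proof}

\subsection{Application to selectors and two-stage procedures}
A $(k^*,n,d,p)$-\emph{selector} \cite{DDV} is a $d$-constrained matrix with $n$ columns, any $k^*$ of which contain at least $p$ distinct rows of the $k^*\times k^*$ identity matrix. The procedure behind (\ref{eq:old}) performs the tests of a $(2k,n,d,k+1)$-selector. It then tests individually every item that appeared in no negative test. Call a two-stage algorithm \emph{simple} if its second stage has this form. For selectors and simple algorithms, we do not need $k$ to be large.

\begin{cor}\label{cor:selector}
Let $k\geq1$.
\begin{enumerate}
\item If $\lambda\geq\lambda_0$ and $k<k^*\leq n$, every $(k^*,n,d,k+1)$-selector of length $t$ satisfies $\ln(n/k^*)\leq(t/D+2)\,\omega$.
\item If $\lambda$ and $\ell/L^2$ tend to infinity, the minimum length of a simple two-stage $(k,n,d)$-algorithm is
$$
\frac{(d+1)\ln(n/k)}{\ln\lambda-\ln\ln\lambda+o(1)}\,.
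$$
\end{enumerate}
\end{cor}
\begin{proof}
Suppose that a set of at most $k$ columns of a selector covers $k^*$ columns, its own members included. Then these $k^*$ columns contain at most $k$ distinct rows of the identity matrix, a contradiction. So the first claim follows from Lemma \ref{lem:rll} with $a=k$.

For the second claim, the upper bound is Theorem \ref{th:direct} with $r=2$ and $b\to\infty$ slowly. Conversely, by Lemma \ref{lem:rll}, a simple algorithm of length $t\leq D\ell$ performs at least $ne^{-\omega(t/D+2)}$ individual tests in some run. This number is at most $D\ell$, so $\ell-\ln(\lambda\ell)\leq\omega(t/D+2)$. Hence $D\ell/t\leq\omega+o(1)$.
\end{proof}

\section{Fully Adaptive Algorithms}\label{sec:adaptive}

In this section $k\geq1$ and $d\geq0$ are arbitrary. Since $N_{s+t}\leq N_sN_t$, the limit
$$
C(k,d)=\lim_{t\to\infty}\frac{\ln N_t}{t}
$$
exists, and it is positive. It is the Shannon capacity of a finite-state constraint, so it can be computed as the logarithm of the largest eigenvalue of a finite matrix \cite{Shannon}.

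We show that the bound $\binom nk\leq N_t$ of Lemma \ref{lem:count} is asymptotically attained. The idea is to run $k$ searches that take turns, the turn passing on after each positive outcome. The difficulty is that an adversary could let some searches advance faster than others. We prevent this by fixing in advance how often each transition is used, as in the enumeration of Markov types \cite{Whittle}.

\begin{lem}\label{lem:parallel}
Let $B\geq1$ and $N=N_B$. Suppose that we are given at most $k$ disjoint groups of items, each containing a positive, and that every item has a label in $[1,N!]$. Then $kN(B+d)$ adaptive tests suffice to find, for each group, the label of one of its positives. The tests are $d$-constrained, and the last $d$ of them are empty.
\end{lem}
\begin{proof}
Consider the binary tree of prefixes of words in $\mathcal Y_B$. Let $\nu(v)$ be the number of leaves below the node $v$, with $\nu(v)=0$ for words outside the tree. There are $k$ players, indexed by the residues modulo $k$. An internal node $v$ belongs to the player whose index is the number of 1's in $v$, modulo $k$.

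A \emph{script} for a player specifies, for each node $v$ of that player, a binary string of length $\nu(v)$ with exactly $\nu(v1)$ 1's. If player $i$ has $M_i$ possible scripts, then
\begin{equation}\label{eq:scripts}
\prod_iM_i=\prod_{v\text{ internal}}\frac{\nu(v)!}{\nu(v0)!\,\nu(v1)!}=N!\,.
\end{equation}
Given one script per player, a \emph{game} consists of $N$ walks from the root to a leaf. At the $j$-th visit to $v$, the walk follows the $j$-th bit of the string at $v$. By induction on the depth, no node $v$ is visited more than $\nu(v)$ times, so the game is well defined. The $N$ walks end in distinct leaves. Hence each node $v$ is visited exactly $\nu(v)$ times, and all scripts are read completely.

We play a game by means of tests. Assign the groups to distinct players, and suppose that each item carries a script for the player of its group. A player without a group follows an arbitrary fixed script, and we perform an empty test at each of its moves.

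For every other player we keep a set of active items, initially its whole group. When this player has to move, we test the active items whose script prescribes the bit 1. If the test is positive, the move is 1 and only the tested items remain active. If it is negative, the move is 0 and the tested items become inactive. The active set always contains a positive, and the scripts of all its items agree with the moves made so far. So the moves form a valid game, and at its end we know the script of a positive in each group. After each walk we perform $d$ empty tests.

To check the constraint, suppose that an item is tested at steps $s<s'$ of the same walk, and let $v$ be the node at step $s'$. The item is still active at step $s'$, so the move at step $s$ was 1. The same player moves at both steps, so there are at least $k$ moves equal to 1 in $[s,s'-1]$. The script of the item prescribes a 1 at $v$, so $v1$ belongs to the tree. This word has at least $k+1$ 1's in $[s,s']$, which forces $s'-s\geq D$.

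Finally, play $k$ games, shifting the assignment of groups to players cyclically and carrying the active sets over from one game to the next. By (\ref{eq:scripts}), we can identify a label with a $k$-tuple of scripts, one for each player. After the $k$ games, all active items of a group have the same known label, and one of them is positive.
\end{proof}

\begin{thm}\label{th:adaptive}
For all fixed $k\geq1$ and $d\geq0$,
$$
\lim_{n\to\infty}\frac{T_\infty}{\ln n}=\frac{k}{C(k,d)}\,.
$$
\end{thm}
\begin{proof}
The lower bound follows from Lemma \ref{lem:count}. For the upper bound, fix a large $B$ and let $N=N_B$, $M=N!$ and $c=\lceil\sqrt{\ln n/\ln M}\rceil$. Name the items by distinct strings made of $c$ blocks, each consisting of $c$ symbols from $[1,M]$. Every test performed outside Lemma \ref{lem:parallel} is followed by $d$ empty tests.

First test the whole population, and stop if the outcome is negative. Then proceed in $c$ phases. Phase $j$ finds all $j$-block prefixes of positives. At its start, the known prefixes of $j-1$ blocks define at most $k$ groups. Apply Lemma \ref{lem:parallel} $c$ times, each time using the next symbol as the label and then restricting each group to the symbol found. For each known prefix, this gives one extension to $j$ blocks that belongs to a positive.

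Next, test the pool of all items whose $j$-block prefix extends a known prefix but has not been found yet. If the outcome is negative, the phase ends. Otherwise, a binary search among at most $kM^c$ prefixes finds one more prefix of a positive, and we repeat the check.

The number of known prefixes never decreases and never exceeds $k$. So there are at most $k-1$ binary searches in the whole run. The length is thus at most $c^2kN(B+d)+O(c)$, where the implied constant depends on $k$, $d$ and $B$. Since $\ln N!\geq N(\ln N-1)$,
$$
\limsup_{n\to\infty}\frac{T_\infty}{\ln n}\leq\frac{k(B+d)}{\ln N_B-1}\,.
$$
Letting $B\to\infty$ completes the proof.
\end{proof}

\begin{cor}\label{cor:free}
If $d<k$ then $C(k,d)=\ln2$. If $k\to\infty$ and $\lambda$ tends to a finite limit $\lambda^*>0$, then
$$
C(k,d)\to h\bigl(\min\{1/2,\,1/\lambda^*\}\bigr).
$$
\end{cor}
\begin{proof}
For $d<k$, every binary word of length $t$ belongs to $\mathcal Y_t$. In general,
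$$
C(k,d)\leq\frac{\ln N_D}{D}\leq h\bigl(\min\{1/2,1/\lambda\}\bigr).
$$
Conversely, fix $p<\min\{1/2,1/\lambda^*\}$ and an integer $s$. Any concatenation of blocks of length $s$ and weight $\lfloor ps\rfloor$ has at most $p(D+2s)$ 1's in $D$ consecutive positions. This is at most $k$ when $k$ is large. Hence $\liminf C(k,d)\geq\frac1s\ln\binom{s}{\lfloor ps\rfloor}$, which tends to $h(p)$ as $s\to\infty$.
\end{proof}

Thus, for many positives, the runlength constraint costs a fully adaptive algorithm asymptotically nothing up to $d=2k$, and it lowers the capacity when $d/k$ tends to a larger limit. For a bounded number of stages, the exact rates at bounded $d/k$ remain open. So does the constant term in Theorem \ref{th:main} when $r$ is of the order of $\ln\lambda$.

\end{document}
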